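\documentclass[11pt, letterpaper]{amsart}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[The relative entropy expansion for ABC]{A short proof of the relative entropy expansion for approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The purpose of this paper is to give a short proof of Spiliopoulos' expansion of the relative entropy between the exact posterior and the posterior produced by Approximate Bayesian Computation (ABC). We write the relative entropy as the Jensen gap of an unnormalized likelihood ratio. Its leading term is then a posterior variance, and no derivative of the ABC posterior with respect to the threshold parameters is needed. The proof gives an explicit remainder and allows unbounded parameter spaces. The expansions for exponential families, for the bias and for the acceptance probability follow from the same estimates.
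\end{abstract}

\maketitle

\section{Introduction}

Our aim in this paper is to give a simple derivation of the leading order error, measured in relative entropy, of the basic Approximate Bayesian Computation (ABC) algorithm. ABC is used for Bayesian inference in models that can be simulated but whose likelihood cannot be evaluated; see \cite{SissonFanBeaumont} for an overview.

The algorithm draws a parameter $\theta$ from the prior, simulates a statistic $T\in\mathbb{R}^{q}$ given $\theta$, and keeps $\theta$ when $T$ falls in the ellipsoid with semi-axes $\varepsilon=(\varepsilon_{1},\dots,\varepsilon_{q})$ centered at the observed value $\tau^{*}$. The accepted values have a law $P^{\varepsilon}$ that approximates the posterior $P$. The bias of the resulting estimators is computed in \cite{BarberVossWebster}, and estimators of the posterior density are studied in \cite{BiauCerouGuyader,Blum}.

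Spiliopoulos \cite{Spiliopoulos} compared the two laws through the relative entropy
\[
H(P|P^{\varepsilon})=\int\log\frac{dP}{dP^{\varepsilon}}\,dP .
\]
The main result of that paper, \cite[Proposition 2.2]{Spiliopoulos}, is the expansion
\begin{equation}\label{Eq:Main}
H(P|P^{\varepsilon})=\frac{1}{8(q+2)^{2}f^{2}(\tau^{*})}\,\E\left[\left(\sum_{i=1}^{q}\varepsilon_{i}^{2}w_{i}(\tau^{*},\theta)\right)^{2}\right]+\mathcal{O}(|\varepsilon|^{6}),
\end{equation}
where $\E$ is expectation under $P$, $f(\tau)$ is the marginal density of $T$, and the $w_{i}$ are explicit weights. It shows which thresholds $\varepsilon_{i}$ can be enlarged at little cost in accuracy.

The only proof of (\ref{Eq:Main}) that we know of is the original one. It expands the density of $P^{\varepsilon}$ in powers of $\varepsilon$. This density is a quotient of two integrals, and most of the work goes into computing the gradient, the pure second derivatives and the mixed second derivatives of the quotient \cite[Lemma A.1]{Spiliopoulos}.

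We avoid that computation by leaving the density unnormalized. Let $L_{\varepsilon}(\theta)$ be the average of the likelihood over the ellipsoid, divided by the likelihood at its center. By symmetry, $L_{\varepsilon}=1+a+\mathcal{O}(|\varepsilon|^{4})$, where $a=a(\theta)$ is the average of the quadratic Taylor term. The whole proof is then the chain
\[
H(P|P^{\varepsilon})=\log\E L_{\varepsilon}-\E\log L_{\varepsilon}
=\tfrac12\Var (L_{\varepsilon})+\mathcal{O}(|\varepsilon|^{6})
=\tfrac12\Var (a)+\mathcal{O}(|\varepsilon|^{6}).
\]
The normalizing constant only turns a second moment into a variance, and the weights $w_{i}$ come from centering $a$.

Both ingredients are known. Averaging a Taylor polynomial over the acceptance region is the method of Barber, Voss and Webster \cite[Lemma 3.6]{BarberVossWebster}, and it is applied to the likelihood itself in \cite[Section 6]{SissonFanBeaumont}. The comparison of a Jensen gap with a variance is classical, see \cite{LiaoBerg}; the version closest to ours is \cite[Proposition 1(c)]{Maddison}. Variances replace relative entropy in \cite{Dehaene,ElMoselhyMarzouk}, where they likewise remove the normalizing constant, and they appear as curvatures of divergences in Bayesian robustness \cite{DeyBirmiwal}. We prove directly everything that we use.

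The contribution is threefold. First, combining these ideas proves (\ref{Eq:Main}) in a few lines. Second, the remainder is bounded explicitly by one posterior moment. Hence the posterior density need not be bounded away from zero, an assumption of \cite{Spiliopoulos} that forces the parameter space to have finite volume. Third, for exponential families this bound gives the dependence of the remainder on the sample size for any prior, without Laplace asymptotics.

Section \ref{S:Main} contains the statement and the complete proof of (\ref{Eq:Main}); the proof uses nothing from later sections. Section \ref{S:Exp} treats exponential families, and Section \ref{S:Bias} treats the bias and the rejection rate. Section \ref{S:Example} gives an example showing that the smoothness assumption behind (\ref{Eq:Main}) has to include some uniformity in $\theta$. We conclude in Section \ref{S:Conclusions}.

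\section{Relative entropy expansion for ABC}\label{S:Main}

Let $\theta\in\Theta\subseteq\mathbb{R}^{m}$ and $T\in\mathbb{R}^{q}$ have a joint density $f(\tau,\theta)=f(\theta|\tau)f(\tau)$ that is positive for $\tau$ near $\tau^{*}$. The posterior $P$ has density $f(\theta|\tau^{*})$, and $\E$, $\Var$ and $\Cov$ always refer to $P$. For $\varepsilon\in(0,\infty)^{q}$ set
\[
D_{\varepsilon}=\left\{t\in\mathbb{R}^{q}:\sum_{i=1}^{q}t_{i}^{2}/\varepsilon_{i}^{2}\leq1\right\}.
\]
The ABC posterior $P^{\varepsilon}$ is the law of $\theta$ given $T\in\tau^{*}+D_{\varepsilon}$. Its density is proportional to $\int_{D_{\varepsilon}}f(\tau^{*}+t,\theta)\,dt$. In terms of the likelihood ratio and its average,
\[
\ell(t,\theta)=\frac{f(\tau^{*}+t,\theta)}{f(\tau^{*},\theta)},\qquad
L_{\varepsilon}(\theta)=\frac{1}{|D_{\varepsilon}|}\int_{D_{\varepsilon}}\ell(t,\theta)\,dt,
\]
this says that
\begin{equation}\label{Eq:RN}
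\frac{dP^{\varepsilon}}{dP}=\frac{L_{\varepsilon}}{\E L_{\varepsilon}}.
\end{equation}

Derivatives are never taken in $\theta$. We write $\partial_{i}$ for the derivative in the $i$th coordinate of $t$ or $\tau$, and $\partial_{v}$ for the derivative along a unit vector $v\in\mathbb{R}^{q}$. Our regularity assumption is the following.

\begin{condition}\label{C:Reg}
There are $\delta>0$, $c\in(0,1]$ and a function $M\geq0$ on $\Theta$ with $\E M^{6}<\infty$ such that, for every $\theta$,
\begin{enumerate}
\item[(i)] $\ell(\cdot,\theta)$ is $C^{4}$ on $\{|t|<\delta\}$, and $|\partial_{v}^{k}\ell(t,\theta)|\leq M^{k}(\theta)$ there for $1\leq k\leq4$ and all $v$;
\item[(ii)] $L_{\varepsilon}(\theta)\geq c$ whenever $|\varepsilon|<\delta$.
\end{enumerate}
\end{condition}

The setting of \cite{Spiliopoulos} falls under the case of constant $M$. Indeed, \cite[Condition 2.1]{Spiliopoulos} asks that the densities be smooth and bounded away from zero. Since Taylor remainders are integrated over $\Theta$, smoothness is to be read uniformly in $\theta$: the $\tau$-derivatives of $f(\theta|\tau)$ are bounded for $\theta\in\Theta$ and $\tau$ near $\tau^{*}$. This is automatic when $\Theta$ is compact, and with no uniformity at all (\ref{Eq:Main}) is false (Section \ref{S:Example}). The Leibniz rule applied to
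\[
\ell(t,\theta)=\frac{f(\theta|\tau^{*}+t)}{f(\theta|\tau^{*})}\cdot\frac{f(\tau^{*}+t)}{f(\tau^{*})}
\]
now gives (i) with a constant $M$. As $\ell\geq1-M|t|$, (ii) holds with $c=1/2$ for small $\delta$.

\begin{proposition}\label{P:Main}
Assume Condition \ref{C:Reg}. For all $|\varepsilon|<\delta$ we have
\begin{equation}\label{Eq:Bound}
\left|H(P|P^{\varepsilon})-\frac{1}{8(q+2)^{2}f^{2}(\tau^{*})}\,\E\left[\left(\sum_{i=1}^{q}\varepsilon_{i}^{2}w_{i}(\tau^{*},\theta)\right)^{2}\right]\right|\leq\frac{\E M^{6}}{8c}\,|\varepsilon|^{6},
\end{equation}
where
\begin{equation}\label{Eq:Weights}
\begin{aligned}
w_{i}(\tau^{*},\theta)&=\frac{\partial_{i}^{2}f(\tau^{*},\theta)}{f(\theta|\tau^{*})}-\partial_{i}^{2}f(\tau^{*})\\
&=\frac{\partial_{i}^{2}f(\theta|\tau^{*})}{f(\theta|\tau^{*})}f(\tau^{*})+2\frac{\partial_{i}f(\theta|\tau^{*})}{f(\theta|\tau^{*})}\partial_{i}f(\tau^{*}).
\end{aligned}
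\end{equation}
\end{proposition}

The two expressions in (\ref{Eq:Weights}) agree by the product rule.

\begin{proof}
Define three functions of $\theta$ by
\[
Y=L_{\varepsilon}-1,\qquad a=\frac{1}{2(q+2)}\sum_{i=1}^{q}\varepsilon_{i}^{2}\,\partial_{i}^{2}\ell(0,\theta),\qquad s=M|\varepsilon|.
\]
By (i) we may differentiate $f(\tau^{*}+t)=f(\tau^{*})\E\ell(t,\theta)$ under the expectation. This gives
\begin{equation}\label{Eq:Centered}
w_{i}(\tau^{*},\theta)=f(\tau^{*})\left(\partial_{i}^{2}\ell(0,\theta)-\E\,\partial_{i}^{2}\ell(0,\theta)\right),
\end{equation}
so the main term in (\ref{Eq:Bound}) is $\frac12\Var(a)$.

Over $D_{\varepsilon}$, a monomial with an odd exponent averages to zero. The average of $t_{i}^{2}$ is $\varepsilon_{i}^{2}/(q+2)$, because the average of $|u|^{2}$ over the unit ball is $q/(q+2)$. Hence the Taylor polynomials of $\ell(\cdot,\theta)$ at $0$ of degrees one and three average to $1$ and $1+a$. Since $|t|\leq|\varepsilon|$ on $D_{\varepsilon}$, (i) and Taylor's theorem give
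\begin{equation}\label{Eq:Taylor}
|a|\leq\frac{s^{2}}{2},\qquad|Y|\leq\frac{s^{2}}{2},\qquad|Y-a|\leq\frac{s^{4}}{24}.
\end{equation}

By (\ref{Eq:RN}), $H(P|P^{\varepsilon})=\log(1+\E Y)-\E\log(1+Y)$. By (ii), we may apply to both logarithms the inequality
\begin{equation}\label{Eq:Log}
\left|\log(1+y)-y+\frac{y^{2}}{2}\right|=\left|\int_{0}^{y}\frac{u^{2}}{1+u}\,du\right|\leq\frac{|y|^{3}}{3c},\qquad 1+y\geq c.
\end{equation}
The linear terms cancel and the quadratic terms form a variance, so
\[
\left|H(P|P^{\varepsilon})-\tfrac12\Var(Y)\right|\leq\frac{|\E Y|^{3}+\E|Y|^{3}}{3c}\leq\frac{\E s^{6}}{12c}.
\]
Finally, by (\ref{Eq:Taylor}) and H\"older's inequality,
\[
\left|\tfrac12\Var(Y)-\tfrac12\Var(a)\right|=\tfrac12\left|\Cov(Y-a,Y+a)\right|\leq\frac{\E s^{6}+\E s^{4}\,\E s^{2}}{48}\leq\frac{\E s^{6}}{24}.
\]
Adding the last two displays and using $c\leq1$ proves (\ref{Eq:Bound}).
\end{proof}

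We make two comments on the proof.

\begin{remark}\label{R:Main}
\begin{enumerate}
\item The shape of the acceptance region enters only through its symmetry and its second moments. Replace the uniform law on $D_{\varepsilon}$ by any probability kernel that is invariant under $t\mapsto-t$, is supported in $\{|t|\leq|\varepsilon|\}$, and has covariance $\Sigma$. Then (\ref{Eq:Taylor}) holds with $a=\frac12\operatorname{tr}(\Sigma\nabla^{2}\ell(0,\theta))$, and under (ii) we get the same bound on $|H(P|P^{\varepsilon})-\frac12\Var(a)|$.
\item Part (ii) of Condition \ref{C:Reg} is only a convenience. Lemma \ref{L:NoLower} shows that it can be dropped if the constant $1/(8c)$ is replaced by $2(q+2)$.
\end{enumerate}
\end{remark}

\section{The exponential family case}\label{S:Exp}

In this section we use (\ref{Eq:Bound}) to follow the dependence on the sample size $n$. Let $X_{1},\dots,X_{n}$ be independent with density $\zeta(x)\exp\{\eta(\theta)\cdot S(x)-A(\theta)\}$, and let $T=\frac1n\sum_{j}S(X_{j})$. The density of $T$, which we assume to exist, has the form
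\begin{equation}\label{Eq:ExpFam}
f(\tau|\theta)=n^{q}R_{n}(n\tau)\exp\{n\eta(\theta)\cdot\tau-nA(\theta)\}.
\end{equation}
We fix $\tau^{*}$ and a prior probability density $\pi$ on $\Theta$, and let $n$ range over a set $\mathcal{N}$ of positive integers.

\begin{condition}\label{C:R}
There are $r>0$ and $K\geq1$ such that, for all $n\in\mathcal{N}$, the function $R_{n}$ is positive and $C^{4}$ on the open ball of radius $r$ about $n\tau^{*}$, and $|\partial_{v}^{k}\log R_{n}|\leq K$ there for $1\leq k\leq4$ and all $v$.
\end{condition}

For a single $n$, this only asks that $R_{n}$ be positive and $C^{4}$ near $n\tau^{*}$. For exponentially distributed data, $R_{n}(y)=y^{n-1}/\Gamma(n)$, and the condition holds for all $n\geq1$ with $r=\tau^{*}/2$.

\begin{corollary}\label{C:Exp}
Under Condition \ref{C:R}, uniformly over $n\in\mathcal{N}$ and $n|\varepsilon|<r/13$,
\[
H(P|P^{\varepsilon})=\frac{n^{4}}{8(q+2)^{2}}\Var\left(\sum_{i=1}^{q}\varepsilon_{i}^{2}\left(\eta_{i}^{2}(\theta)+2\eta_{i}(\theta)\,\partial_{i}\log R_{n}(n\tau^{*})\right)\right)+\mathcal{O}(|n\varepsilon|^{6}).
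\]
\end{corollary}

This is the formula of \cite[Lemma 3.4]{Spiliopoulos}, under somewhat different hypotheses. There, the coordinate derivatives of $\log R_{n}$ of every order are bounded at the point $n\tau^{*}$, whereas we bound four orders on a neighborhood. We need neither a conjugate prior nor a non-degenerate maximum of the likelihood.

\begin{proof}[Proof of Corollary \ref{C:Exp}]
We first bound an exponential moment of $\eta$. Let $n_{0}=\min\mathcal{N}$ and $g=\eta\cdot\tau^{*}-A$. Since (\ref{Eq:ExpFam}) integrates to one,
\[
1\geq e^{n_{0}g}\int_{|y|<r}R_{n_{0}}(n_{0}\tau^{*}+y)e^{\eta\cdot y}\,dy\geq b\,e^{n_{0}g+r|\eta|/2}
\]
with $b>0$ independent of $\theta$. For the second inequality, restrict the integral to $\{\eta\cdot y\geq r|\eta|/2\}$ and use that $R_{n_{0}}$ is bounded away from zero on the ball. In particular, $g$ is bounded above and $z_{k}=\int e^{kg}\pi\,d\theta$ is finite for $k\geq0$. The posterior density is $e^{ng}\pi/z_{n}$. By Jensen's inequality $z_{k}\leq z_{n}^{k/n}$ for $0\leq k\leq n$, so $z_{n-n_{0}}z_{n_{0}}\leq z_{n}$ and
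\begin{equation}\label{Eq:ExpMoment}
\E e^{r|\eta|/2}\leq\frac{z_{n-n_{0}}}{b\,z_{n}}\leq\frac{1}{b\,z_{n_{0}}}.
\end{equation}

Next we check Condition \ref{C:Reg} with $\delta=r/(13n)$. Here
\[
\ell(t,\theta)=\frac{R_{n}(n\tau^{*}+nt)}{R_{n}(n\tau^{*})}\,e^{n\eta\cdot t}.
\]
Put $\gamma=K+|\eta|$. For $|t|<\delta$ and $1\leq k\leq 4$ we have $\ell\leq e^{r\gamma/13}$ and $|\partial_{v}^{k}\log\ell|\leq(n\gamma)^{k}$. For $k=1,2,3,4$, the ratio $\partial_{v}^{k}\ell/\ell$ is a sum of $1,2,5,15$ products, respectively, of derivatives of $\log\ell$ of total order $k$. Hence (i) holds with $M=2n\gamma e^{r\gamma/13}$, and $\E M^{6}=\mathcal{O}(n^{6})$ by (\ref{Eq:ExpMoment}), since $6/13<1/2$. Averaging $\ell\geq e^{-Kr}(1+n\eta\cdot t)$ gives (ii) with $c=e^{-Kr}$.

The result now follows from Proposition \ref{P:Main} and (\ref{Eq:Centered}), because $\partial_{i}^{2}\ell(0,\theta)$ equals $n^{2}(\eta_{i}^{2}+2\eta_{i}\,\partial_{i}\log R_{n}(n\tau^{*}))$ plus a term that does not depend on $\theta$.
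\end{proof}

\section{Bias and rejection rate calculations}\label{S:Bias}

In this section we recover the other two general expansions of \cite[Sections 4 and 5]{Spiliopoulos}, which for a ball go back to \cite{BarberVossWebster}. They are stated there with remainder $\mathcal{O}(|\varepsilon|^{3})$. With four derivatives, (\ref{Eq:Taylor}) gains one order.

\begin{corollary}
Assume Condition \ref{C:Reg}(i), and let $h$ satisfy $\E[|h|(1+M^{4})]<\infty$. As $|\varepsilon|\to0$,
\begin{align*}
\int h\,dP^{\varepsilon}-\int h\,dP&=\frac{1}{2(q+2)f(\tau^{*})}\sum_{i=1}^{q}\varepsilon_{i}^{2}\,\E[h(\theta)w_{i}(\tau^{*},\theta)]+\mathcal{O}(|\varepsilon|^{4}),\\
\frac{\mathbb{P}(T\in\tau^{*}+D_{\varepsilon})}{|D_{\varepsilon}|}&=f(\tau^{*})+\frac{1}{2(q+2)}\sum_{i=1}^{q}\varepsilon_{i}^{2}\,\partial_{i}^{2}f(\tau^{*})+\mathcal{O}(|\varepsilon|^{4}).
\end{align*}
\end{corollary}

\begin{proof}
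The left-hand sides equal $\Cov(h,Y)/(1+\E Y)$ and $f(\tau^{*})(1+\E Y)$. By (\ref{Eq:Taylor}), up to $\mathcal{O}(|\varepsilon|^{4})$ these are $\Cov(h,a)$ and $f(\tau^{*})(1+\E a)$. Now use (\ref{Eq:Centered}) and $\partial_{i}^{2}f(\tau^{*})=f(\tau^{*})\E\,\partial_{i}^{2}\ell(0,\theta)$.
\end{proof}

The mean number of proposals per accepted sample is the reciprocal of the acceptance probability. Taking the ratio of these probabilities for a ball and an ellipsoid gives the comparison in \cite[Lemma 5.1]{Spiliopoulos}.

\section{An example}\label{S:Example}

The purpose of this example is to show that (\ref{Eq:Main}) can fail for densities that are $C^{\infty}$ and bounded away from zero, if their derivatives are not controlled in $\theta$.

Let $q=1$, $\tau^{*}=0$, $\Theta=(0,1)$, and let $T$ be uniform on $(-1,1)$. Choose a nonzero smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$ and $|\psi|\leq1/2$. Define probability densities on $\Theta$ by
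\[
f(\theta|0)=1,\qquad f(\theta|\tau)=1+\psi(\theta/|\tau|)\quad\text{for }0<|\tau|<1.
\]
This function equals $1$ where $|\tau|<\theta$. Hence it is $C^{\infty}$ in $(\tau,\theta)$, and $w_{1}(0,\theta)=0$ for all $\theta$. The ABC density $f^{\varepsilon}(\theta|\tau)=\frac12\int_{-1}^{1}f(\theta|\tau+\varepsilon u)\,du$ is $C^{\infty}$ in $(\varepsilon,\tau,\theta)$ for $|\tau|+|\varepsilon|<1$. Both densities take values in $[1/2,3/2]$.

For $0<\varepsilon<1$ we have $f^{\varepsilon}(\theta|0)=1+\Psi(\theta/\varepsilon)$, where
\[
\Psi(x)=\int_{0}^{1}\psi(x/u)\,du=x\int_{x}^{\infty}\psi(y)y^{-2}\,dy.
\]
The function $\Psi$ vanishes for $x\geq1$ but not identically, and $\int_{0}^{1}\Psi=0$ because $f^{\varepsilon}(\cdot|0)$ is a density. Therefore
\[
H(P|P^{\varepsilon})=\varepsilon\int_{0}^{1}\left[\Psi(x)-\log(1+\Psi(x))\right]dx.
\]
The integral is strictly positive. So the relative entropy is of order $\varepsilon$, although the leading term of (\ref{Eq:Main}) is zero.

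\section{Conclusions}\label{S:Conclusions}

We have proved the relative entropy expansion for ABC from two elementary estimates: Taylor's formula averaged over a symmetric set, and the quadratic approximation of the logarithm. In this form the weights are, up to the factor $f(\tau^{*})$, centered second derivatives of the likelihood ratio, and the leading term is half of a posterior variance. The explicit remainder can be used to decide when the leading term is a safe guide to the choice of thresholds. Estimating the weights and the moment $\E M^{6}$ from simulations alone is a separate problem, which we have not addressed.

\appendix

\section{Removing the lower bound}

\begin{lemma}\label{L:NoLower}
Under Condition \ref{C:Reg}(i) alone, (\ref{Eq:Bound}) holds with $1/(8c)$ replaced by $2(q+2)$.
\end{lemma}

\begin{proof}
Keep the notation of the proof of Proposition \ref{P:Main}, and note that (\ref{Eq:Centered}) and (\ref{Eq:Taylor}) did not use (ii). Let $\phi(y)=y-\log(1+y)\geq0$, so that $H(P|P^{\varepsilon})=\E\phi(Y)-\phi(\E Y)$. We claim that for each $\theta$
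\begin{equation}\label{Eq:Pointwise}
\left|\phi(Y)-\tfrac12a^{2}\right|\leq(q+2)s^{6}.
\end{equation}

If $s\leq1$, then $1+Y\geq1/2$. So (\ref{Eq:Log}) with $c=1/2$ and (\ref{Eq:Taylor}) bound the left-hand side by $s^{6}/12+s^{6}/48$.

If $s>1$, then $D_{\varepsilon/s}$ occupies a fraction $s^{-q}$ of $D_{\varepsilon}$, and (\ref{Eq:Taylor}) applied to $\varepsilon/s$ gives $L_{\varepsilon/s}\geq1/2$. Since $\ell\geq0$, we get $L_{\varepsilon}\geq s^{-q}/2$, and so $\phi(Y)\leq s^{2}/2+\log2+q\log s$. Thus both $\phi(Y)$ and $a^{2}/2$ lie in $[0,(q+2)s^{6}]$, which proves (\ref{Eq:Pointwise}).

The function $t\mapsto\E\ell(t,\theta)$ is nonnegative, equals $1$ at $0$, and satisfies (i) with $(\E M^{6})^{1/6}$ in place of $M$. The same argument applied to it gives
\[
\left|\phi(\E Y)-\tfrac12(\E a)^{2}\right|\leq(q+2)\,\E s^{6}.
\]
Combining this with the expectation of (\ref{Eq:Pointwise}) proves the lemma.
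\end{proof}

\begin{thebibliography}{99}

\bibitem{BarberVossWebster}
Stuart Barber, Jochen Voss and Mark Webster, The rate of convergence for approximate Bayesian computation, {\em Electron. J. Statist.}, 9(1), (2015), pp. 80--105. Numbering as in arXiv:1311.2038.

\bibitem{BiauCerouGuyader}
G\'erard Biau, Fr\'ed\'eric C\'erou and Arnaud Guyader, New insights into approximate Bayesian computation, {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 51(1), (2015), pp. 376--403.

\bibitem{Blum}
Michael G. B. Blum, Approximate Bayesian computation: a nonparametric perspective, {\em J. Amer. Statist. Assoc.}, 105, (2010), pp. 1178--1187.

\bibitem{Dehaene}
Guillaume P. Dehaene, A deterministic and computable Bernstein--von Mises theorem, arXiv:1904.02505, (2019).

\bibitem{DeyBirmiwal}
D. K. Dey and L. R. Birmiwal, Robust Bayesian analysis using divergence measures, {\em Statist. Probab. Lett.}, 20, (1994), pp. 287--294.

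\bibitem{ElMoselhyMarzouk}
Tarek A. El Moselhy and Youssef M. Marzouk, Bayesian inference with optimal maps, arXiv:1109.1516, (2011).

\bibitem{LiaoBerg}
J. G. Liao and Arthur Berg, Sharpening Jensen's inequality, arXiv:1707.08644, (2017).

\bibitem{Maddison}
Chris J. Maddison, Dieterich Lawson, George Tucker, Nicolas Heess, Mohammad Norouzi, Andriy Mnih, Arnaud Doucet and Yee Whye Teh, Filtering variational objectives, {\em Advances in Neural Information Processing Systems}, 30, (2017). arXiv:1705.09279.

\bibitem{SissonFanBeaumont}
S. A. Sisson, Y. Fan and M. A. Beaumont, Overview of approximate Bayesian computation, arXiv:1802.09720, (2018).

\bibitem{Spiliopoulos}
Konstantinos Spiliopoulos, Information geometry for approximate Bayesian computation, arXiv:1812.02127, (2018). Numbering as in the version of August 2019.

\end{thebibliography}
\end{document}
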